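# The Capacity of Decentralized Attribution with Linear Verifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Decentralized attribution gives each user of a generative model a linear verifier that should accept only that user's outputs. Known guarantees are sufficient conditions on the angles between keys, and they leave the number of attributable users open. We determine the exponential growth rate of this number under a mean squared quality budget and Gaussian noise. The rate is an explicit function of the data and noise spectra, and it is attained for every data distribution with the given covariance. For Gaussian data, no choice of keys and user-end models does better, however nonlinear the models are. The upper bound also covers centralized linear classifiers and verifiers built from subexponentially many linear tests. Its proof rests on a new sharp Gaussian inequality for convex functions.

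## 1 Introduction

When one generative model is handed to many users, tracing a synthetic image means identifying the copy that produced it. In the protocol of [1], a registry issues a key to each user, the user's copy is modified according to the key, and a linear classifier recognizes the outputs of that copy. The protocol is useful only if it supports many users at a small loss of generation quality.

The main theorem of [1] guarantees attributability for keys with pairwise non-positive inner products. This allows at most $2d$ keys in dimension $d$, and the proof relies on a linearization and a normality conjecture. The later version [2] treats each user-end model as a shift of the root model plus Gaussian error, and replaces the right angle by a data-dependent threshold. It poses the capacity of keys as an open problem. Neither version proves a necessary condition.

**Problem formulation** Let $X=G_0(z)\in\mathbb R^d$ be the output of the root model. As in [1], it follows the data distribution $P_{\mathcal D}$, whose mean and covariance we denote by $m$ and $\Sigma$. User $i\in\{1,\dots,N\}$ outputs $Y_i=G_i(z)$, where $G_i$ is arbitrary and may use additional randomness. The *quality loss* is at most $D$ if
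$$\mathbb E\|Y_i-X\|^2\le D\quad\text{for all } i. \tag{1}$$
This is the quantity penalized during training in [1, Eq. (9)].

Verifiers observe $Y_i+Z$, where $Z\sim\mathcal N(0,\Lambda)$ is independent of $(X,Y_i)$. It represents the fitting error of [2] or noise added in post-processing. We assume that $\Sigma$ and $\Lambda$ commute, which always holds for white noise. We work in an orthonormal basis where $\Sigma=\operatorname{diag}(\sigma_j^2)$ and $\Lambda=\operatorname{diag}(\nu_j)$.

Verifier $i$ accepts $y$ if $\phi_i^Ty>t_i$. It is *bias-free*, as in [1, 2], if $t_i=0$. The *cell* $\Omega_i$ is the set of points accepted by verifier $i$ and by no other. Following [2], the *attributability* is
$$A=\frac1N\sum_{i=1}^N A_i,\qquad A_i=\Pr(Y_i+Z\in\Omega_i). \tag{2}$$
The pairwise average used in [1] is at least $A$. It cannot itself define a capacity, because it stays high when a few keys are reused by arbitrarily many users. A *false alarm* occurs if any verifier accepts an authentic sample $X$ or its noisy version $X+Z$.

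Our question is: *How many users can be attributed with quality loss $D$, when keys and user-end models are both chosen optimally?*

**Contributions**

1. We construct keys and models for $\exp\{C(D/(1-\delta))-O(d^{4/5})\}$ users with attributability $1-\delta$, where $C$ is given in Eq. (4). Only the mean and covariance of the data are assumed (Theorem 1).
2. We prove a matching upper bound for Gaussian data, over all keys and all user-end models (Theorem 2).
3. We prove the sharp inequality for convex functions behind this bound (Theorem 3).

**Notations** Logarithms are natural and $e_1$ is the first basis vector. We fix $\delta\in(0,1)$ and $\kappa\ge1$, and assume $\sigma_j^2\le\kappa$, $1/\kappa\le\nu_j\le\kappa$ and $0\le D\le\kappa d$. The constants $c,c_0,c_1,\dots$ and those in $O(\cdot)$ depend only on $\kappa$ and $\delta$.

## 2 Key Capacity, Attributability, and Generation Quality

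### 2.1 A toy case

Let $\Sigma=\sigma^2I$ and $\Lambda=\nu I$. Suppose a user shrinks the centered output by the factor $u=e^{-2R}$ and adds a personal shift of power $q$ per coordinate. The interference has variance $u^2\sigma^2+\nu$, so the shift carries $R$ nats per coordinate when $q=(e^{2R}-1)(u^2\sigma^2+\nu)$. The total loss per coordinate is then
$$\Gamma(R)=(1-u)^2\sigma^2+q=\sigma^2(1-e^{-2R})+\nu(e^{2R}-1). \tag{3}$$

For general spectra, let $\Gamma_j$ be the right side of Eq. (3) with $(\sigma_j^2,\nu_j)$, and define
$$F(\lambda)=\sum_{j=1}^d\max_{R\ge0}\{R-\lambda\Gamma_j(R)\},\qquad C(D)=\inf_{\lambda>0}\{\lambda D+F(\lambda)\}. \tag{4}$$
In the toy case this has a simple form (proof in Appendix A).

**Proposition 1.** *Let $\Sigma=\sigma^2I$ with $\sigma>0$, and let $\Lambda=\nu I$. Then $C(d\rho)=d\,\bar R(\rho)$, where $\bar R$ is the least concave majorant of $\Gamma^{-1}$. If $\nu\ge\sigma^2$, then $\bar R=\Gamma^{-1}$. Otherwise $\bar R$ is linear on $[0,\Gamma(R_*)]$ and equals $\Gamma^{-1}$ afterwards, where $R_*$ minimizes $\Gamma(R)/R$. For all $\rho>0$,*
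$$\tfrac12\log\Big(1+\frac{\rho}{\sigma^2+\nu}\Big)<\bar R(\rho)<\tfrac12\log\Big(1+\frac\rho\nu\Big). \tag{5}$$

For Gaussian data and vanishing error, the left side of Eq. (5) is Shannon's limit [3] for models that only shift the output. It therefore bounds every key packing in the setting of [2]. The right side is Costa's capacity [4], which allows unrestricted verifiers.

### 2.2 The general case

**Attributability** Our first theorem holds for any data distribution (proof in Appendix C).

**Theorem 1.** *There is a constant $c$ such that the following holds for every $P_{\mathcal D}$ with mean $m$ and covariance $\Sigma$. If*
$$\log N\le C\Big(\frac{D}{1-\delta}\Big)-c\,d^{4/5},$$
*then there are $N$ linear verifiers and user-end models with quality loss at most $D$, with $A_i\ge1-\delta$ for every $i$, and with false alarm probability at most $c\,d^{-1/5}$. If $\|m\|^2\ge d/\kappa$, the verifiers can be taken bias-free.*

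**Remarks.** (1) Each model has distinguishability at least $1-\delta/2-O(d^{-1/5})$ in the sense of [1]. (2) For any fixed positive loss per coordinate, the number of users is exponential in $d$. (3) The condition on $m$ holds for images with nonnegative pixels and mean brightness bounded away from zero.

**Capacity** Cells of linear verifiers are disjoint convex sets. This alone forces the matching upper bound (proof in Appendix D).

**Theorem 2.** *Let $P_{\mathcal D}=\mathcal N(m,\Sigma)$. Let $\Omega_1,\dots,\Omega_N$ be disjoint sets, each a union of at most $L$ convex sets, where $1\le L\le e^d$. If some user-end models have quality loss at most $D$ and attributability $A\ge1-\delta$, then*
$$\log N\le C\Big(\frac{D}{1-\delta}\Big)+O\Big(\sqrt{d\log(2dL)}\Big).$$

Let $N^*$ be the largest number of users that linear verifiers support with loss $D$ and attributability $1-\delta$. For Gaussian data, the two theorems give
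$$\boxed{\ \log N^*=C\big(D/(1-\delta)\big)+O(d^{4/5}).\ } \tag{6}$$

**Remarks.** (1) *Gaussian data are the worst case.* Eq. (6) is the best guarantee that can be given from the mean and covariance.

(2) *Decentralization costs nothing to first order.* A centralized multi-class linear classifier also has convex cells, so it obeys the same bound.

(3) *Mild nonlinearity does not help.* If each verifier accepts when one of its $L$ linear tests is positive, each cell is a union of $L$ convex sets. Gaining a constant number of nats per coordinate therefore requires $L=e^{\Omega(d)}$.

**An inequality for convex functions** To prove Theorem 2, we show that a convex cell that can be reached cheaply and that tolerates noise has large measure under one fixed Gaussian distribution. Only a limited number of such cells can be disjoint. The functional form of this statement is the following (proof in Appendix E).

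**Theorem 3.** *Let $\Sigma\succeq0$ and $\Lambda\succ0$ be any diagonal matrices, and let $\lambda>0$. Let $X\sim\mathcal N(0,\Sigma)$, $Z\sim\mathcal N(0,\Lambda)$ and $W\sim\mathcal N(0,I/(2\lambda))$. Every convex $b:\mathbb R^d\to[0,\infty)$ satisfies*
$$-\log\mathbb E\,e^{-b(W)}\le \mathbb E_X\inf_y\big\{\mathbb E_Z\,b(y+Z)+\lambda\|y-X\|^2\big\}+F(\lambda). \tag{7}$$
*Equality holds for $b(y)=\lambda\sum_j(e^{2R_j}-1)y_j^2$, where $R_j$ attains the $j$th maximum in Eq. (4).*

## 3 Implementation

We now describe the construction for Theorem 1. Its constants are fixed in Appendix C.

**Budget allocation.** The registry chooses bounded rates $R_j$ from Eq. (4), as in Lemma 1. Relabel the coordinates so that $|m_1|$ is smallest, reset $R_1=0$, and let $\tilde m=m-m_1e_1$. Define
$$U=\operatorname{diag}(e^{-2R_j}),\quad S=U^2\Sigma+\Lambda,\quad Q=(U^{-1}-I)S,\quad B=(I-U)S^{-1},$$
$$T=\operatorname{tr}(U^{-1}-I),\quad \gamma=d^{7/10},\quad \theta=c_1d^{11/10},\quad \Delta=c_2d^{4/5}.$$

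**Key generation.** Independently for each user, draw $\mu_i\sim\mathcal N(0,Q)$ until $|\tilde m^T\mu_i|\le c_0\|\tilde m\|$ and
$$\max\big\{|\mu_i^TS^{-1}\mu_i-T|,\ |\mu_i^TB\mu_i-\operatorname{tr}BQ|,\ |\|\mu_i\|^2-\operatorname{tr}Q|\big\}\le c_0\sqrt d. \tag{8}$$
Set $\phi_i=S^{-1}\mu_i+\gamma e_1$ and $t_i=\phi_i^Tm+\theta$. The bias-free version uses the key $\phi_i-t_i\tilde m/\|\tilde m\|^2$.

**Generative models.** With $x=X-m$, the marked output is
$$Y_i=m+Ux+a(x)\mu_i+h(x)e_1, \tag{9}$$
$$a(x)=\sqrt{\frac{x^TU^2Bx+\operatorname{tr}B\Lambda}{\operatorname{tr}BS}},\qquad h(x)=\frac{\theta-a(x)(T-2\Delta)}{\gamma}.$$
The amplitude $a(x)$ adapts to the interference in each sample, which removes any need for concentration of the data. The first coordinate passes the matching threshold to all verifiers and separates marked from authentic content. With probability slightly below $\delta$, the model returns $X$ unmarked. This accounts for the factor $1/(1-\delta)$.

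Two design rules follow. Under white noise, the user-specific part of a key belongs in the directions of low data variance, and the model should shrink the data in those directions. Also, large angles between keys are unnecessary. The common term $\gamma e_1$ dominates every key, so all pairwise angles tend to zero.

## 4 Numerical Comparison

**How large is the gain over shifts?** The table evaluates Eq. (5) for $\sigma^2=1$ and $\nu=0.01$, in nats per coordinate. These are values of the formulas; no networks were trained.

| Loss $\rho$ | Shifts, any verifiers | Any models, linear verifiers | Any models, any verifiers |
|---|---|---|---|
| 0.01 | 0.0049 | 0.0136 | 0.347 |
| 0.1 | 0.047 | 0.136 | 1.20 |
| 1 | 0.344 | 1.36 | 2.31 |

**Is the gain bounded?** No. For $\nu<\sigma^2$, taking $e^{2R}=\sigma^2/\nu$ gives $\Gamma(R)=2(\sigma^2-\nu)$. By concavity, for every smaller $\rho$, the rate $\bar R(\rho)$ is at least $\frac12\log(\sigma^2/\nu)$ times the rate of shifts.

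## 5 Related Work

**Attribution capacity.** The closest works are [1, 2]. Li et al. [5] determine the cost of attribution for distribution-preserving watermarks on finite alphabets. Jeon et al. [6] study information-theoretic limits of watermarking in latent space. Ren et al. [7] estimate the user capacity of existing watermarks empirically. Our problem differs in its restriction to linear verifiers.

**Digital watermarking.** Costa [4] showed that a Gaussian host known to the encoder costs no rate when the decoder is unrestricted. Partial linear cancellation of the host is the idea of improved spread spectrum [8], and scaling the host before coding also appears in [9]. Host-dependent embedding for a single correlation detector is optimized in [10]. Theorem 1 combines these ideas with random coding and threshold decoding [11]. Our main contribution is the proof that no other embedding does better. We know of no earlier form of Theorems 2 and 3.

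**Semigroup methods.** Proving Gaussian inequalities by differentiating along a Hamilton–Jacobi flow goes back to Bobkov, Gentil and Ledoux [12]. The new step here is to run two heat flows alongside it, at speeds chosen so that the estimate stays sharp (Lemma 2). Smoothing decision regions by reverse hypercontractivity [13] is a technique of Liu, van Handel and Verdú [14].

## 6 Conclusion

We determined the first-order capacity of decentralized attribution with linear verifiers, for Gaussian data and in the worst case over data with a given covariance. It is attained by shrinking the output in selected directions and adding a random shift there. Non-commuting covariances and the second-order term remain open. Theorem 1 allows outputs anywhere in $\mathbb R^d$, and we have not studied how well a fixed architecture can be fine-tuned to realize Eq. (9).

## 7 Broader Impact

A capacity bound tells a registry when issuing more keys must cause attribution errors. Our guarantees concern random noise. They do not cover collusion or an attacker who knows a key or the shared direction $e_1$, so a verifier's decision should not by itself be treated as proof of authorship.

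## A Proof of Proposition 1

By Eq. (4), $C(d\rho)/d$ is the infimum of the increasing affine functions lying above $\Gamma^{-1}$. This is its least concave majorant.

The function $\Gamma''(R)=4(\nu e^{2R}-\sigma^2e^{-2R})$ is increasing. If $\nu\ge\sigma^2$, then $\Gamma$ is convex and $\Gamma^{-1}$ is concave. Otherwise $\Gamma$ is first concave and then convex and superlinear. Its greatest convex minorant follows the chord from the origin to $(R_*,\Gamma(R_*))$ and then follows $\Gamma$. Inverting gives the stated form.

For $R>0$ we have $\nu(e^{2R}-1)<\Gamma(R)<(\sigma^2+\nu)(e^{2R}-1)$, so Eq. (5) holds for $\Gamma^{-1}$. The lower bound passes to $\bar R\ge\Gamma^{-1}$. The upper bound passes to the linear part because $\frac12\log(1+\rho/\nu)$ is concave. □

## B Useful lemmas

Lemma 1 is used for Theorems 1 and 2, Lemma 2 for Theorem 3, and Lemma 3 for Theorems 2 and 3.

**Lemma 1.** *The function $C$ is nondecreasing and $\kappa/2$-Lipschitz on $[0,\infty)$, with $C(0)=0$. For $0<D'\le\kappa d/(1-\delta)$ there are rates $0\le R_j\le O(1)$ with $\sum_j\Gamma_j(R_j)\le D'$ and $\sum_jR_j\ge C(D')-O(1)$.*

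*Proof.* We have $F\ge0$. Since $\Gamma_j(R)\ge2R/\kappa$, also $F(\kappa/2)=0$. Thus $0\le C(D')\le\kappa D'/2$. As $C$ is concave and nondecreasing by definition, the first claim follows.

Since $\Gamma_j(R)\le\kappa e^{2R}$, we have $F(\lambda)\ge d\big(\frac12\log\frac1{\lambda\kappa}-1\big)$ for $\lambda\le1/\kappa$. So the infimum defining $C(D')$ is attained at some $\lambda>0$, and $F(\lambda)\le C(D')=O(d)$ gives $1/\lambda=O(1)$. Every maximizer in Eq. (4) satisfies $R\ge\lambda(e^{2R}-1)/\kappa$ and is therefore $O(1)$.

Let $R_j^-$ and $R_j^+$ be the smallest and largest maximizers. The right and left derivatives of $F$ at $\lambda$ are $-\sum_j\Gamma_j(R_j^-)$ and $-\sum_j\Gamma_j(R_j^+)$. Optimality of $\lambda$ gives
$$\sum_j\Gamma_j(R_j^-)\le D'\le\sum_j\Gamma_j(R_j^+).$$
Start from $R^-$ and switch coordinates to $R^+$ one at a time, stopping before the cost exceeds $D'$. The result satisfies
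$$C(D')-\sum_jR_j=\lambda\Big(D'-\sum_j\Gamma_j(R_j)\Big).$$
This is zero if every coordinate was switched. If we stopped at $j$, it is at most $\lambda(\Gamma_j(R_j^+)-\Gamma_j(R_j^-))=R_j^+-R_j^-=O(1)$. □

**Lemma 2.** *Let $s\ge0$, $\nu>0$ and $g(k)=\frac{sk}{1+k}+\nu k-\log(1+k)$. There are $C^1$ functions $\alpha,\beta:[0,1]\to[0,\infty)$ and a continuous function $\omega$ with*
$$\alpha(0)=\beta(0)=0,\qquad\alpha(1)\le s,\qquad\beta(1)\le\nu,\qquad\int_0^1\omega=\min_{k\ge0}g(k),$$
*such that for all $t\in[0,1]$ and $k\ge0$,*
$$\Psi(t,k):=\frac{(\alpha'(t)-1)k}{1+tk}+\beta'(t)k-\frac{\alpha(t)k^2}{(1+tk)^2}\ \ge\ \omega(t). \tag{10}$$

*Proof.* Note that $\Psi=\partial_t\Theta$, where
$$\Theta(t,k)=\frac{\alpha(t)k}{1+tk}+\beta(t)k-\log(1+tk).$$
Both functions are affine in the path $(\alpha,\beta)$. Fix $k_*>0$ and write $u=tk_*$. We first give two paths for which $\Psi(t,\cdot)$ is minimized at $k_*$ for every $t$.

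*Path I.* Let $\alpha=0$ and $\beta=t/(1+u)$. Then $\Psi=k/(1+u)^2-k/(1+tk)$ is convex in $k$ and stationary at $k_*$. Moreover $\Theta(1,k_*)=\frac{k_*}{1+k_*}-\log(1+k_*)<0$.

*Path II.* Let
$$\alpha=\frac{(1+u)^2}{k_*}\Big(\frac{\log(1+u)}u-\frac1{1+u}\Big),\qquad\beta=\frac1{k_*}\Big(1-\frac{\log(1+u)}u\Big).$$
Both extend smoothly by zero to $t=0$ and are positive for $t>0$. Also $\beta'\ge0$, because $\log(1+u)/u$ decreases. Substitution gives $\Theta(t,k_*)=\partial_k\Theta(t,k_*)=0$ for all $t$. Differentiating in $t$ shows that $\Psi(t,\cdot)$ has a double zero at $k_*$. It also vanishes at $k=0$. Now $(1+tk)^2\Psi$ is a polynomial in $k$ of degree at most three, with cubic coefficient $t^2\beta'$. Hence
$$(1+tk)^2\,\Psi(t,k)=t^2\beta'(t)\,k\,(k-k_*)^2\ge0,$$
and $k_*$ is again a minimizer.

The endpoints $(\alpha(1),\beta(1))$ of both paths lie on the line
$$\frac{\alpha}{(1+k_*)^2}+\beta=\frac1{1+k_*}. \tag{11}$$
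Since $g(k)\to\infty$, the minimum of $g$ is attained. There are two cases.

*Case 1: $g$ has a minimizer $k_*>0$.* The equation $g'(k_*)=0$ says that $(s,\nu)$ lies on the line (11). Along this line, $\Theta(1,k_*)$ is an affine function of the first coordinate. It is negative at the endpoint of Path I, where that coordinate is zero. It vanishes at the endpoint of Path II, where that coordinate is positive. At $(s,\nu)$ it equals $g(k_*)\le g(0)=0$. As $s\ge0$, the point $(s,\nu)$ lies between the two endpoints.

Take the convex combination of the two paths that ends at $(s,\nu)$. Its $\Psi(t,\cdot)$ is still minimized at $k_*$. So $\omega(t)=\Psi(t,k_*)$ satisfies Eq. (10), and $\int_0^1\omega=\Theta(1,k_*)=g(k_*)$.

*Case 2: the only minimizer is $0$.* Then $\min g=0$. Let $\psi(k)=\frac{\log(1+k)}k-\frac s{1+k}$, with $\psi(0)=1-s$. This function is at most $\nu$, is positive for large $k$, and tends to zero. It therefore attains a maximum $\nu_0\in(0,\nu]$.

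If the maximum is attained at some $k_*>0$, apply Case 1 to $(s,\nu_0)$, whose function $g$ is nonnegative and vanishes at $k_*$. Otherwise $\nu_0=1-s$ and $\psi'(0)=s-\frac12\le0$. Take $\alpha=st$, $\beta=(1-s)t$ and $\omega=0$. Then
$$\Psi=\frac{(1-s)tk^2}{1+tk}-\frac{stk^2}{(1+tk)^2}\ge0.\qquad\square$$

**Lemma 3 (known results).** *Let $\xi,\xi'$ be independent standard Gaussian vectors.*

(a) *(Poincaré inequality [15].) For Lipschitz $f$, $\operatorname{Var}f(\xi)\le\mathbb E\|\nabla f(\xi)\|^2$.*

(b) *(Gaussian concentration and the maximal inequality [15].) If $f_1,\dots,f_L$ are $s$-Lipschitz, then $\mathbb E\max_l\big(\mathbb Ef_l(\xi)-f_l(\xi)\big)\le s\sqrt{2\log L}$.*

(c) *(Prékopa [16].) For a convex set $\Omega$ and a nondegenerate Gaussian vector $Z$, the function $y\mapsto\Pr(y+Z\in\Omega)$ is log-concave.*

(d) *(Reverse hypercontractivity [13].) For bounded measurable $f\ge0$ and $\varepsilon\in(0,1)$,*
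$$\mathbb E_\xi\log\mathbb E_{\xi'}f\big(\sqrt{1-\varepsilon}\,\xi+\sqrt\varepsilon\,\xi'\big)\ge\varepsilon^{-1}\log\mathbb E\big[f(\xi)^\varepsilon\big].$$

## C Proof of Theorem 1

Since $C(D/(1-\delta))=O(d)$, enlarging $c$ makes the claim vacuous for bounded $d$. So assume $d$ is large, and put
$$\eta=d^{-1/5},\qquad p=\frac{1-\delta}{1-14\eta}\le1,\qquad D'=\frac Dp-c_3d^{4/5}.$$
Then $D'=D/(1-\delta)-O(d^{4/5})$. Apply Lemma 1 to $D'$ and reset $R_1=0$ as in Section 3. The total rate $R=\sum_jR_j$ satisfies
$$R\ge C\big(D/(1-\delta)\big)-O(d^{4/5}). \tag{12}$$
If $D'\le0$ or $R=0$, then $C(D/(1-\delta))=O(d^{4/5})$ and the claim is again vacuous. We choose $c_0,c_1,c_2,c_3$ in this order. The bound on the $R_j$ does not depend on them.

**Preliminaries.** The diagonal matrices $U^{\pm1},S^{\pm1},Q,B$ have bounded entries, and
$$B=S^{-1}-(S+Q)^{-1},\qquad\operatorname{tr}S^{-1}Q=\operatorname{tr}B(S+Q)=T,\qquad\det(I+S^{-1}Q)=e^{2R}.$$
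The quadratic forms in Eq. (8) have variance $O(d)$, and $\tilde m^T\mu_i$ has variance $O(\|\tilde m\|^2)$. By Chebyshev's inequality, we can choose $c_0$ so that each draw is accepted with probability at least $1/2$. Accepted vectors have first coordinate zero and norm $O(\sqrt d)$. Also
$$\mathbb E\,a(x)^2=1,\qquad a(x)^2\ge\min_j\frac{\nu_j}{S_{jj}}\ge\frac1{2\kappa^2}.$$

Verifier $k$ accepts $y$ when its score $\phi_k^T(y-m)-\theta$ is positive. In the bias-free version, the score has the additional term
$$-\frac{t_k}{\|\tilde m\|}\cdot\frac{\tilde m^T(y-m)}{\|\tilde m\|}. \tag{13}$$
In that case $|m_1|\le\|m\|/\sqrt d$ and $\|\tilde m\|^2\ge\|m\|^2/2\ge d/(2\kappa)$. Hence $|t_k|/\|\tilde m\|=O(d^{3/5})$ uniformly in $k$.

**False alarms.** Let $y$ be $X$ or $X+Z$. Outside an event of probability $O(\eta)$, Markov's inequality gives
$$\|y-m\|\le d^{3/5},\qquad|y_1-m_1|\le d^{1/10},\qquad|\tilde m^T(y-m)|\le d^{1/10}\|\tilde m\|.$$
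Then $\phi_k^T(y-m)\le c'd^{11/10}$ for all $k$, with $c'$ independent of $c_1$, and the term (13) is $O(d^{7/10})$. With $c_1=2c'$, every score is negative.

**Attribution.** Consider a marked output of user $i$, and put $V=Ux+Z$ and $v=\mu_i+V/a(x)$. Given $\mu_i$, the variables $V_1$ and, in the bias-free case, $\tilde m^TV/\|\tilde m\|$ are centered with variance $O(1)$. The variables
$$\mu_i^TS^{-1}V,\qquad\mu_i^TBV,\qquad x^TUBZ,\qquad Z^TBZ-\operatorname{tr}B\Lambda$$
are centered with variance $O(d)$. Let $\mathcal E$ be the event that each of these variables is at most $d^{1/10}$ times its standard deviation in absolute value. Then $\Pr(\mathcal E)\ge1-6\eta$, and $(\mathcal E,v)$ is independent of the other users' keys.

By Eq. (9), the score of verifier $k$ at $Y_i+Z$, divided by $a(x)$, is
$$\mu_k^TS^{-1}v-T+2\Delta+\zeta_k.$$
Here $\zeta_k$ is $\gamma V_1/a(x)$, plus the term (13) divided by $a(x)$ in the bias-free case. On $\mathcal E$ we have $|\zeta_k|=O(d^{4/5})$, uniformly in $k$ and with a constant independent of $c_2$. Choose $c_2$ so that $|\zeta_k|\le\Delta$.

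On $\mathcal E$, Eq. (8) gives $\mu_i^TS^{-1}v=T+O(d^{3/5})$, so verifier $i$ accepts. A verifier $k\ne i$ can accept only if $\mu_k^TS^{-1}v>T-3\Delta$. The definition of $a(x)$ also gives, on $\mathcal E$,
$$v^TBv=\operatorname{tr}BQ+\frac{x^TU^2Bx+\operatorname{tr}B\Lambda}{a(x)^2}+O(d^{3/5})=T+O(d^{3/5}).$$
For an unconditioned $\mu\sim\mathcal N(0,Q)$ and fixed $v$, Gaussian integration yields
$$\mathbb E\exp\big(\mu^TS^{-1}v-\tfrac12\mu^TS^{-1}\mu\big)=\exp\big(-R+\tfrac12v^TBv\big).$$
Conditioning on acceptance of the draw at most doubles this expectation. By Markov's inequality and Eq. (8), on $\mathcal E$,
$$\Pr_{\mu_k}\big(\mu_k^TS^{-1}v>T-3\Delta\big)\le2\exp\Big(-T+3\Delta+\frac{T+c_0\sqrt d}2-R+\frac{v^TBv}2\Big)\le e^{-R+4\Delta}.$$

By Eq. (12), for large enough $c$ the hypothesis on $N$ implies $\log(2N)\le R-5\Delta$. Draw $2N$ keys. Averaged over the keys, a marked output misses its cell with probability at most $6\eta+e^{-\Delta}\le7\eta$. For some draw, therefore, at least $N$ users have failure probability at most $14\eta$. Keep $N$ such users. Removing the other verifiers only enlarges their cells.

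Each model marks its output with probability $p$ and otherwise returns $X$. Then $A_i\ge p(1-14\eta)=1-\delta$.

**Generation quality.** The vectors $(U-I)x$ and $\mu_i$ have first coordinate zero. By Cauchy–Schwarz, $|\mathbb E[a(x)\mu_i^T(I-U)x]|=O(\sqrt d)$. Moreover
$$\mathbb E\,h(x)^2\le\frac{2\theta^2+2(T-2\Delta)^2}{\gamma^2}=O(d^{4/5}).$$
By Eqs. (8) and (3), the loss of a marked output is thus at most
$$\operatorname{tr}\big((I-U)^2\Sigma\big)+\operatorname{tr}Q+O(d^{4/5})=\sum_j\Gamma_j(R_j)+O(d^{4/5}).$$
For large enough $c_3$ this is at most $D/p$, so the overall loss is at most $D$. □

## D Proof of Theorem 2

Translate so that $m=0$, and put
$$\ell=\log(2dL)\le2d,\qquad\varepsilon=\tfrac14\sqrt{\ell/d}<\tfrac12,\qquad\eta=\frac{1-\delta}{4\sqrt d},\qquad p=1-\delta-2\eta.$$
Call user $i$ *good* if $A_i\ge1-\delta-\eta$. Since $A\ge1-\delta$, at least $\eta N$ users are good.

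**Step 1: one convex piece is close to the data.** Fix a good user $i$, and write $\Omega_i=\bigcup_l\Omega_{il}$ with convex pieces. Define
$$\pi_l(y)=\Pr(y+Z\in\Omega_{il}),\qquad V_l=\{y:\pi_l(y)\ge\eta/L\}.$$
If $y\notin\bigcup_lV_l$, then $\Pr(y+Z\in\Omega_i)\le\eta$. So the event $\mathcal E=\{Y_i\in\bigcup_lV_l\}$ has probability at least $p$.

For each nonempty $V_l$ let $g_l=\operatorname{dist}(\cdot,V_l)$, and let $g=\min_lg_l$. These functions are 1-Lipschitz, so by Lemma 3(a) their values at $X$ have variance at most $\kappa$. On $\mathcal E$ we have $\|Y_i-X\|\ge g(X)$. Therefore
$$\sqrt D\ge\|g(X)\mathbb 1_{\mathcal E}\|_{L^2}\ge\sqrt p\;\mathbb Eg(X)-\sqrt\kappa.$$
By Lemma 3(b), $\min_l\mathbb Eg_l(X)\le\mathbb Eg(X)+\sqrt{2\kappa\log L}$. For the minimizing $l$, it follows that
$$\sqrt{\mathbb E\,g_l(X)^2}\le r:=\frac{\sqrt D+\sqrt\kappa}{\sqrt p}+\sqrt{2\kappa\log L}+\sqrt\kappa. \tag{14}$$

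**Step 2: smoothing the piece.** For this $l$, define
$$b_i(y)=-\log\Pr\big(y+\sqrt\varepsilon Z\in\Omega_{il}\big).$$
The piece has positive volume, so $b_i$ is finite. It is nonnegative, and convex by Lemma 3(c). Apply Lemma 3(d) to $f(\xi)=\mathbb 1(y+\Lambda^{1/2}\xi\in\Omega_{il})$. This gives
$$\mathbb E\,b_i\big(y+\sqrt{1-\varepsilon}\,Z\big)\le\frac1\varepsilon\log\frac1{\pi_l(y)}\le\frac1\varepsilon\log\frac L\eta\qquad\text{for }y\in V_l. \tag{15}$$

**Step 3: counting cells.** Fix $\lambda>0$. Apply Theorem 3 with noise covariance $(1-\varepsilon)\Lambda$ and multiplier $\lambda/(1-\varepsilon)$. Reducing the noise leaves each cost function at least $(1-\varepsilon)\Gamma_j$, so the constant in Eq. (7) is at most the original $F(\lambda)$. Restricting the infimum to $y\in V_l$ and using Eqs. (14) and (15),
$$-\log\mathbb E\,e^{-b_i(W)}\le\frac1\varepsilon\log\frac L\eta+\frac{\lambda r^2}{1-\varepsilon}+F(\lambda).$$
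The law of $W$ does not depend on $i$. The cells are disjoint, so $\sum_{i\text{ good}}e^{-b_i}\le1$ everywhere. Summing over good users and taking the infimum over $\lambda$ gives
$$\log N\le C\Big(\frac{r^2}{1-\varepsilon}\Big)+\frac1\varepsilon\log\frac L\eta+\log\frac1\eta.$$
The last two terms are $O(\sqrt{d\ell})$. Since $D\le\kappa d$ and $\log L\le d$, we also have $r^2/(1-\varepsilon)=D/(1-\delta)+O(\sqrt{d\ell})$. The Lipschitz bound of Lemma 1 completes the proof. □

## E Proof of Theorem 3

**Reductions.** Rescaling space by $\sqrt{2\lambda}$ lets us assume $\lambda=1/2$, so that $W$ is standard Gaussian. Substituting $e^{2R}=1+k$ in Eq. (4) gives
$$F(1/2)=-\tfrac12\sum_j\min_{k\ge0}g_j(k), \tag{16}$$
where $g_j$ is the function of Lemma 2 for $(\sigma_j^2,\nu_j)$.

The convex Lipschitz functions $y\mapsto\inf_x\{b(x)+n\|x-y\|\}$ are nonnegative and increase to $b$. Along this sequence the left side of Eq. (7) converges, while the right side is at most its value for $b$. So we may assume $b$ is Lipschitz. Convolution with a narrow Gaussian then approximates $b$ uniformly, and both sides are continuous under uniform convergence. We may therefore assume that $b$ is smooth, with bounded derivatives of every positive order.

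**The interpolation.** For a diagonal matrix $V\succeq0$, write $P_Vf(x)=\mathbb Ef(x+V^{1/2}\xi)$. When $f$ has a bounded continuous Hessian, $\partial P_Vf/\partial V_{jj}=\frac12P_V\partial_{jj}f$.

Take $\alpha_j,\beta_j,\omega_j,\Psi_j$ from Lemma 2 for each coordinate. Let $\alpha_t=\operatorname{diag}(\alpha_j(t))$, $\beta_t=\operatorname{diag}(\beta_j(t))$ and $\omega=\sum_j\omega_j$. For $t\in[0,1]$, define
$$b_t=P_{\beta_t}b,\qquad q_t(x)=\min_y\Big\{b_t(y)+\frac{\|y-x\|^2}{2t}\Big\},\qquad w_t=P_{\alpha_t}q_t,$$
with $q_0=b$. All three functions are convex and nonnegative, and $w_0=b$.

The minimizer $y=y(t,x)$ solves $y+t\nabla b_t(y)=x$. Put $K=\nabla^2b_t(y)\succeq0$. Since $I+tK\succeq I$, the implicit function theorem shows that $y$ is $C^1$ in $(t,x)$. Differentiating gives
$$\nabla q_t=\nabla b_t(y),\qquad H:=\nabla^2q_t=K(I+tK)^{-1},\qquad\partial_tq_t=\tfrac12\operatorname{tr}(\beta_t'K)-\tfrac12\|\nabla q_t\|^2.$$
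These derivatives are bounded and continuous up to $t=0$, which justifies the differentiations under expectations below.

**A differential inequality.** Let $\mathcal L_t=\partial_tw_t-\frac12\operatorname{tr}\nabla^2w_t+\frac12\|\nabla w_t\|^2$. The formulas above give
$$2\mathcal L_t=P_{\alpha_t}\operatorname{tr}\big[(\alpha_t'-I)H+\beta_t'K\big]-\Big(P_{\alpha_t}\|\nabla q_t\|^2-\|P_{\alpha_t}\nabla q_t\|^2\Big).$$
Apply Lemma 3(a) to each component of $\nabla q_t$. This bounds the last bracket by $P_{\alpha_t}\operatorname{tr}(\alpha_tH^2)$, so
$$2\mathcal L_t\ge P_{\alpha_t}\operatorname{tr}\big[(\alpha_t'-I)H+\beta_t'K-\alpha_tH^2\big].$$
Because $\alpha_t$ and $\beta_t$ are diagonal, the trace equals $\sum_j[\Psi_j(t,K)]_{jj}$, where $\Psi_j(t,\cdot)$ acts on the eigenvalues of $K$. By Eq. (10), $\Psi_j(t,K)\succeq\omega_j(t)I$. Hence
$$\mathcal L_t(x)\ge\tfrac12\omega(t)\qquad\text{for all }t\text{ and }x. \tag{17}$$

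**Integration.** Let $J(t)=\big(P_{(1-t)I}\,e^{-w_t}\big)(0)$. Then $J(0)=\mathbb Ee^{-b(W)}$ and $J(1)=e^{-w_1(0)}$. By Eq. (17),
$$J'(t)=-\big(P_{(1-t)I}[e^{-w_t}\mathcal L_t]\big)(0)\le-\tfrac12\omega(t)J(t).$$
Integrating $(\log J)'$ and using Eq. (16),
$$-\log\mathbb Ee^{-b(W)}\le w_1(0)-\tfrac12\int_0^1\omega=w_1(0)+F(1/2).$$
Finally, $\alpha_1\preceq\Sigma$ and $\beta_1\preceq\Lambda$. Jensen's inequality for the convex functions $q_1$ and $b$ gives
$$w_1(0)\le\mathbb E\,q_1(X)\le\mathbb E_X\inf_y\big\{P_\Lambda b(y)+\tfrac12\|y-X\|^2\big\}.$$
This proves Eq. (7).

**Equality.** For general $\lambda$ and $b(y)=\lambda\sum_j(e^{2R_j}-1)y_j^2$, the left side of Eq. (7) is $\sum_jR_j$. The expectation on the right is $\lambda\sum_j\Gamma_j(R_j)$. When each $R_j$ attains its maximum in Eq. (4), their difference is $F(\lambda)$. □
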